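\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}[1]{\langle #1\rangle}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bn}{\mathbf n}
\newcommand{\bm}{\mathbf m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\bt}{\bar\theta}

\title{Learning rate schedules that beat every power law\\ in high-dimensional random landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Langevin optimization of the spherical $p$-spin loss in the limit of infinite dimension, with noise tied to the learning rate. Among power-law schedules, d'Ascoli, Refinetti and Biroli found that the best excess loss at time $t$ is $t^{-1/2}$ for $p=2$, and they predicted $t^{-2/5}$ for $p\ge3$. We prove that schedules which use the training horizon improve both exponents. For $p=2$ the optimum over all schedules with a fixed ceiling is asymptotic to $c_*/t$, with an explicit constant. For every $p\ge3$, a constant phase followed by a cubic decay reaches the threshold loss within $O(t^{-2/3}\log^{4/3}t)$. This is optimal, up to logarithms, among schedules with learning rate at most a small multiple of $1/\log t$. We also prove the predicted exponent of every power law $t^{-\beta}$ with $0<\beta<1$. The main tool is an exact identity: with its recent noise removed, the dynamics is a gradient flow with a memory friction.
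\end{abstract}

\section*{Introduction}

A learning rate schedule must move the parameters far enough and leave little noise in them when training stops. How to share a time budget between these two tasks is well documented for convex losses, and much less so for rough ones. D'Ascoli, Refinetti and Biroli~\cite{DRB} raised the question for Gaussian random functions on the sphere. They compared the power laws $\eta(t)\propto t^{-\beta}$ using methods of statistical physics. Here we optimize over the whole schedule, with proofs, and find better exponents.

\paragraph{Setup}
The loss $\mathcal L$ is the centered Gaussian function on $\{\|x\|^2=N\}$ with covariance $\frac Np(x\cdot x'/N)^p$. From a uniformly random point we run
\[
\dot x=-\eta\,\big(\nabla\mathcal L(x)+zx+\xi\big),
\]
where $\xi$ is white noise of strength $2T$ and $z$ keeps $x$ on the sphere. We fix $0<T\le1$. A \emph{schedule with horizon $t$} is a piecewise continuous function $\eta:[0,t)\to(0,1]$. Any other ceiling $\eta_{\max}\le1/T$ reduces to this one by a change of time unit. The \emph{excess loss} is
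\[
\eps=\lim_{N\to\infty}\frac{\mathcal L}{N}+\frac{2\sigma}{p},\qquad \sigma=\sqrt{p-1}.
\]
The level $-2\sigma/p$ is the ground state for $p=2$ and the threshold for $p\ge3$.

As in~\cite{DRB}, the limit $N\to\infty$ is taken first and is described by the Crisanti--Horner--Sommers--Cugliandolo--Kurchan equations~\cite{CHS,CK}. \emph{Our theorems are statements about these equations}, recalled in Sec.~\ref{sec:main}. Their derivation from the diffusion is rigorous for a constant rate~\cite{BDG,DGM,Sellke} and was extended formally to varying rates in~\cite{DRB}. We do not revisit that step.

\paragraph{Contributions}
The table gives the excess loss at the horizon $t$.
\begin{center}
\begin{tabular}{llll}
\toprule
 & best power law~\cite{DRB} & achieved here & lower bound\\
\midrule
$p=2$ & $t^{-1/2}$ & $(c_*+o(1))/t$ & $(c_*-o(1))/t$\\
$p\ge3$ & $t^{-2/5}$ (predicted) & $t^{-2/3}\log^{4/3}t$ & $t^{-2/3}\log^{-5/3}t$\\
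\bottomrule
\end{tabular}
\end{center}
The lower bound for $p=2$ covers all schedules. The one for $p\ge3$ covers those below a logarithmic ceiling, including ours and every decaying power law. Without that ceiling we prove only a bound of order $1/t$. We also prove the prediction of~\cite{DRB} for power laws, and show that no non-increasing schedule chosen independently of the horizon has an exponent above $2/5$. No aging ansatz or noise-free exponent is assumed.

\paragraph{Related work}
For $p\ge3$, the closest rigorous result we know is due to Sellke~\cite{Sellke}: Langevin dynamics approaches the threshold when the temperature is small and the time is large. It gives no explicit rate. Huang and Sellke~\cite{HS} showed that Lipschitz algorithms cannot pass the threshold. The noise-free exponent $2/3$ used in~\cite{DRB} comes from a scaling argument of Thalmann~\cite{Thalmann}. It is supported numerically in~\cite{Lang,Baldwin}; the annealing protocols of~\cite{Baldwin} can remove noise without slowing the drift, which a learning rate cannot do.

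The benefit of knowing the horizon is familiar in convex optimization~\cite{JNN}. Bordelon and Mori~\cite{BM} and Li et al.~\cite{Li} derived optimal schedules for linear regression with power-law spectra, and found a constant phase followed by a polynomial decay on hard tasks. The square-root rule of Sec.~\ref{sec:convex} appears there. Our case $p=2$ combines it with the solution of Cugliandolo and Dean~\cite{CD}.

For $p\ge3$ we borrow four ideas. Two copies of the dynamics that share their early noise were studied in~\cite{CD,BBM}. Separating the direction of a state from its radius is classical in the statics of the pure model~\cite{KPV}. The expansion of the response in non-crossing pairings is that of Guionnet and Mazza~\cite{GM}. Lemma~\ref{lem:depth} is a quantitative form of the Cauchy--Schwarz bound for incremental algorithms~\cite{AMS,Subag}.

\section{The speed-noise trade-off at a fixed horizon}\label{sec:convex}

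In the rescaled time $s=\int\eta$, the drift has unit rate and the temperature is $\theta=T\eta$~\cite{DRB}. A run of rescaled length $\tau$ uses the budget $t=T\int_0^\tau ds/\theta(s)$.

Consider first a quadratic loss. Noise injected at time $\tau-u$ adds $\theta(\tau-u)G(u)\,du$ to the final loss, where $G(u)=\kappa e^{-2\kappa u}$ for one mode of curvature $\kappa$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sqrt}
\int\theta(\tau-u)G(u)\,du\ \ge\ \frac Tt\Big(\int\sqrt{G(u)}\,du\Big)^2,
\end{equation}
with equality for $\theta(\tau-u)\propto G(u)^{-1/2}$. A power law keeps $\theta$ nearly constant over $[\tau/2,\tau]$, whereas \eqref{eq:sqrt} asks for a low temperature only near the end. To use this in a rough landscape, we must show that old noise is forgotten and does not hold back the descent.

\section{Optimal schedules in random landscapes}\label{sec:main}

Put $W(q)=\sigma^2q^{p-2}$. Let $C$ be the correlation and $R$ the response in rescaled time, with $R(s,u)=0$ for $u>s$. Write $R_u=R(\cdot,u)$ and
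\[
R[X](s,s')=\iint R(s,u)R(s',u')X(u,u')\,du\,du'.
\]
Products and powers of kernels are entrywise unless stated otherwise. With the equation for $C$ in integrated form, the dynamics is
\begin{align}
\partial_sR(s,v)&=-z(s)R(s,v)+\int_v^sW(C(s,u))R(s,u)R(u,v)\,du,\qquad R(v,v)=1,\label{eq:R}\\
C&=R_0\otimes R_0+\int_0^\infty2\theta(u)\,R_u\otimes R_u\,du+R[C^{p-1}],\label{eq:C}\\
z&=\theta+pe,\qquad e(s)=\int_0^sR(s,u)C(s,u)^{p-1}du,\qquad \eps=\frac{2\sigma}p-e.\label{eq:z}
\end{align}
We set $\la x=1+|x|$ and let $\semi$ be the semicircle law on $[-2,2]$.

\subsection{Sherrington-Kirkpatrick model}

\paragraph{Solving the dynamics}
For $p=2$ everything is determined by $f(u)=\int e^{-2(2-\mu)u}\,\semi(d\mu)$. The role of $G$ is played by $|f'|/2\asymp\la u^{-5/2}$, so
\[
I=\int_0^\infty\sqrt{|f'(u)|}\,du<\infty .
\]

\paragraph{Optimal schedule}
Let $\eps^*(t)$ be the infimum of the final excess loss over all schedules with horizon $t$.

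\begin{theorem}\label{thm:sk}
For $p=2$,
\[
\lim_{t\to\infty}t\,\eps^*(t)=c_*:=\Big(\sqrt{3/8}+I\sqrt{T/2}\Big)^2 .
\]
\end{theorem}

The proof is in App.~\ref{app:sk}. The optimum spends a fixed fraction of the budget near the largest learning rate, and the rest cooling according to \eqref{eq:sqrt}.

\subsection{The $p$-spin model}

\paragraph{Solving the dynamics}
For $p\ge3$ we have no closed form, and we use the following bounds instead. They are proved in App.~\ref{app:pspin}.

\begin{proposition}\label{prop:main}
Let $p\ge3$. There is $c_0=c_0(p)>0$ such that the following holds for every piecewise continuous $\theta:[0,\infty)\to[0,1]$, with implicit constants depending only on $p$. For all $\tau\ge0$,
\begin{equation}\label{eq:easy}
\eps(\tau)\gtrsim\la\tau^{-1}+\int_{(\tau-1)_+}^\tau\theta(s)\,ds .
\end{equation}
Suppose moreover that $\theta(s)\le c_0/\log(2+s)$ for $s\ge s_0$. Then for $\tau\ge\tau_0(p,s_0)$ and $2\le L\le c_0(\tau/\log\tau)^{2/3}$,
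\begin{align}
\eps(\tau)&\lesssim\frac1L+\int_0^L\frac{\theta(\tau-u)}{\la u^{3/2}}\,du+\log L\,\sup_{[\tau-L,\tau]}\theta^2,\label{eq:upper}\\
\eps(\tau)&\gtrsim\tau^{-2/3}(\log\tau)^{-7/3}.\label{eq:lower}
\end{align}
\end{proposition}

In \eqref{eq:upper}, the temperature before time $\tau-L$ does not appear. It may be as high as $1/\log\tau$, far above the accuracy sought.

The reason is the following. Remove the noise injected after a time $a$ and project the resulting path back on the sphere. This path obeys a gradient flow with a friction of relative size $\theta\log(s-a)$, and its stability threshold does not depend on the temperature (Lemma~\ref{lem:id}). If its excess loss is of order $1/w$, it must gain about $w^{-3/2}$ per time $w$, up to a logarithm, since otherwise the response would blow up. Moving $a$ forward by $w$ costs only $O(\theta w^{-3/2})$. The excess loss therefore halves in time $O(w^{3/2}\log w)$.

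\paragraph{Optimal schedule}

\begin{theorem}\label{thm:p}
Let $p\ge3$, and let $\eps$ be the excess loss at a large horizon $t$. Constants may depend on the fixed parameters but not on $t$.
\begin{enumerate}
\item[(a)] For every sufficiently small $c>0$, the schedule
\[
\eta(t')=\begin{cases}c/\log t,&t'<t/2,\\[2pt] c^2\,t^{-1/3}(\log t)^{-4/3}(1-t'/t)^3,&t'\ge t/2,\end{cases}
\]
gives $\eps\lesssim t^{-2/3}(\log t)^{4/3}$.
\item[(b)] Every schedule has $\eps\gtrsim1/t$. Given $t_0$, every schedule with $T\eta(t')\le c_0/\log(2+t')$ for $t'\ge t_0$ has $\eps\gtrsim t^{-2/3}(\log t)^{-5/3}$.
\item[(c)] If $\eta(t')=\eta_0(1+t')^{-\beta}$ with $0<\beta<1$, then $\eps=t^{-\min(\beta,\,2(1-\beta)/3)}$ up to logarithmic factors.
\item[(d)] No fixed non-increasing schedule on $[0,\infty)$ has $\eps=O(t^{-\alpha})$ with $\alpha>2/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $\theta$ by zero after the horizon. Since $s\le t'$, a ceiling as in (b) implies the hypothesis of Proposition~\ref{prop:main} with $s_0=t_0$.

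(a) Here $ct/(2\log t)\le\tau\le t$. The second half has rescaled length $L=c^2t^{2/3}(\log t)^{-4/3}/64$, which is admissible for small $c$. On it, $\theta(\tau-u)=8TL^{1/4}u^{3/4}/t$. The three terms of \eqref{eq:upper} are $1/L$, $O(L^{1/2}/t)$ and $O(L^2t^{-2}\log L)$, and the first dominates.

(b) Use \eqref{eq:easy} with $\tau\le t$. Under the ceiling $\tau\lesssim t/\log t$; use \eqref{eq:lower} if $\tau\ge\tau_0$ and \eqref{eq:easy} otherwise.

(c) Here $\tau\asymp t^{1-\beta}$, and $\theta\asymp t^{-\beta}$ on $[\tau/2,\tau]$. Apply \eqref{eq:easy}, \eqref{eq:lower}, and \eqref{eq:upper} with the largest $L$.

(d) We may assume $\alpha<1$. By \eqref{eq:easy}, $\tau\to\infty$ and $\eta(t)=O(t^{-\alpha})$. So the ceiling holds and $\tau=O(t^{1-\alpha})$. Then \eqref{eq:lower} forces $\alpha\le2(1-\alpha)/3$, that is, $\alpha\le2/5$.
\end{proof}

\section*{Conclusion}

The exponents $1/2$ and $2/5$ are the price of a power-law decay. With a known horizon they become $1$ and $2/3$. Thus the two-phase schedules that~\cite{DRB} recommends for recovering a signal also pay off when there is none.

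For $p\ge3$, two gaps remain. Our bounds differ by a power of $\log t$. We also have not excluded an exponent between $2/3$ and $1$ for schedules above the logarithmic ceiling, where the friction is no longer a small perturbation. We have not treated planted models.

\appendix
\numberwithin{equation}{section}

\section{Properties of the dynamical equations}\label{app:basic}

For kernels, $\le$ is the entrywise order, $\preceq$ is the positive semidefinite (PSD) order, and $\one$ is the constant kernel. By Schur's theorem, entrywise products preserve the PSD order on PSD kernels. For PSD $X$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\Big(\int R(s,u)X(s,u)\,du\Big)^2\le X(s,s)\,R[X](s,s).
\end{equation}

\paragraph{Pairings}
On a time interval, split $W(C)R=k^0+JR$ with $k^0,J\ge0$, and fix a positive function $\rho$. For $\mu\in[-2,2]$, let $F_\mu(\cdot,v)$ be the solution of
\begin{equation}\label{eq:F}
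f'(s)=\big(\mu\sigma\rho(s)-z(s)\big)f(s)+\int^sk^0(s,u)f(u)\,du
\end{equation}
with $f(v)=1$ and $f=0$ before $v$. It is positive after $v$. As Volterra operators, $F_\mu=\sum_n(\mu\sigma)^nF_0(\rho F_0)^n$ and $R=F_0+F_0(JR)R$, where only $JR$ is entrywise. Iterating the second identity gives
\begin{equation}\label{eq:pair}
R(s,v)=\sum_{n\ge0}\sum_\Pi\int_{s>u_1>\dots>u_{2n}>v}F_0(s,u_1)F_0(u_1,u_2)\cdots F_0(u_{2n},v)\prod_{(i<j)\in\Pi}J(u_i,u_j)\,du,
\end{equation}
where $\Pi$ runs over the non-crossing pairings of $2n$ points. The number of non-crossing pairings of $n$ points is $\int\mu^nd\semi$.

Put $\cA X=R[\sigma^2(\rho\otimes\rho)X]$. If $J\le\sigma^2\rho\otimes\rho$, then for every nonnegative measure $S$ on the square,
\begin{equation}\label{eq:semi}
R\le\int F_\mu\,d\semi,\qquad\sum_{j\ge0}\cA^jR[S]\le\int F_\mu[S]\,d\semi,
\end{equation}
with equality if $J=\sigma^2\rho\otimes\rho$. For the second bound, expand each factor $R$ by \eqref{eq:pair}. List the times on the first argument in decreasing order, then those on the second in increasing order. Each non-crossing pairing of this list occurs exactly once, with $j$ the number of pairs joining the two parts.

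\paragraph{A priori bounds}
The Volterra system \eqref{eq:R}--\eqref{eq:z} has a unique local solution. As long as $C\ge0$, we have $R>0$ by \eqref{eq:pair}, and then $C>0$ by \eqref{eq:C}. So positivity persists. Picard iteration of \eqref{eq:C} shows that $C$ is PSD. Differentiating \eqref{eq:C} gives $\frac d{ds}C(s,s)=2z(1-C(s,s))$, so $C(s,s)=1$.

By \eqref{eq:CS}, $0\le e\le1$, hence $0\le z\le\bar z:=p+1$. Taking $k^0=0$ and $\rho=1$ in \eqref{eq:semi} gives $R(s,v)\le e^{2\sigma(s-v)}$. In particular the solution is global.

Dropping positive memory terms gives, for $u\le v\le s$,
\begin{equation}\label{eq:super}
R(s,v)\ge e^{-\bar z(s-v)},\qquad C(s,v)\ge e^{-\bar z(s-v)},\qquad R(s,u)\ge e^{-\bar z(v-u)}R(s,v).
\end{equation}
It follows that
\begin{equation}\label{eq:Rbd}
R(s,v)\lesssim1\quad\text{for all }s\ge v .
\end{equation}
Indeed, for $v\ge1$, restrict the integral in $R[C^{p-1}](s,s)\le1$ to $[v-1,v]^2$ and use \eqref{eq:super}. For $v\le1$, use $R(s,0)\le1$.

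\section{Dynamics of the Sherrington-Kirkpatrick model}\label{app:sk}

We prove Theorem~\ref{thm:sk}. The square-root edge of $\semi$ gives $f\asymp\la u^{-3/2}$ and $h:=-f'/f\sim3/(2u)$. The function $h$ is positive and decreasing because $f$ is log-convex. Also $\int_0^\infty2f=\int(2-\mu)^{-1}d\semi=1$.

Let $g(s)=\exp(2\int_0^s(z-2))$. For $p=2$, \eqref{eq:semi} is an equality with $k^0=0$ and $J=\rho=1$. Thus $C(\tau,\tau)=1$ reads
\begin{equation}\label{eq:g}
g(\tau)=f(\tau)+\int_0^\tau2\theta(\tau-u)g(\tau-u)f(u)\,du .
\end{equation}
Dividing by $g(\tau)$ defines the law of a random variable $A\in[0,\tau]$, in which the first term is an atom at $\tau$. Differentiate \eqref{eq:g} and use $g'/g=2\theta-4\eps$. Also evaluate \eqref{eq:g} at $\tau-u$. This gives
\[
\eps(\tau)=\tfrac14\,\mathbb E\,h(A),\qquad
\frac{g(\tau-u)}{g(\tau)}=\mathbb E\Big[\frac{f(A-u)}{f(A)};\,A\ge u\Big].
\]
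Along any sequence of schedules with $\eps\to0$, we therefore have $A\to\infty$ in probability. Since $f(A-u)/f(A)=\exp\int_{A-u}^Ah$, it follows that
\begin{equation}\label{eq:ratio}
g(\tau-u)/g(\tau)\to1\quad\text{uniformly for bounded }u .
\end{equation}

\paragraph{Lower bound}
We may assume $\eps\to0$, so that $\tau\to\infty$. Fix $u_0$. Let $t_2$ be the budget spent on $[\tau-u_0,\tau]$, and let $t_1=t-t_2$. Then $\tau\le t_1+u_0$. Split $\mathbb E\,h(A)$ at $u_0$ and use \eqref{eq:ratio} and \eqref{eq:sqrt}:
\[
\eps\ge(1-o(1))\Big[\frac3{8t_1}+\frac T{2t_2}\Big(\int_0^{u_0}\sqrt{|f'|}\Big)^2\Big].
\]
Now use $x^2/t_1+y^2/t_2\ge(x+y)^2/t$ and let $u_0\to\infty$.

\paragraph{Upper bound}
Fix $\eta_1<1$ and split $t=t_1+t_2$ in a fixed proportion. Put $\tau=\eta_1t_1$. At rescaled time $\tau-u$, choose
\[
\frac1\eta=\frac1{\eta_1}+t_2\,\frac{\sqrt{|f'(u)|}}{\int_0^\tau\sqrt{|f'|}} .
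\]
This uses exactly the budget $t$, and $\theta(\tau-u)\le\min\{\eta_1,\ TI/(t_2\sqrt{|f'(u)|})\}$.

In an $n$-fold convolution at $s$, one variable is at least $s/n$. Hence $(2f)^{*n}(s)\le2nf(s/n)\lesssim n^{5/2}f(s)$. Iterating \eqref{eq:g} with $\theta\le\eta_1<1$ gives $g\asymp f$, uniformly in $t$. For fixed $0<\gamma<1$,
\[
\eps\le\frac{h(\gamma\tau)}4+\frac{TI}{2t_2}\int_0^{\gamma\tau}\sqrt{|f'(u)|}\,\frac{g(\tau-u)}{g(\tau)}\,du ,
\]
and the ratio in the integral is bounded. So $\eps\to0$. By \eqref{eq:ratio} and dominated convergence,
\[
\eps\le(1+o(1))\Big[\frac3{8\gamma\eta_1t_1}+\frac{TI^2}{2t_2}\Big].
\]
Optimize the proportion and let $\gamma,\eta_1\to1$. \qed

\section{Dynamics of the $p$-spin model}\label{app:pspin}

We prove Proposition~\ref{prop:main}. Implicit constants depend only on $p$. They do not depend on $c_0$, which is chosen last. Differential identities hold away from the jumps of $\theta$.

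\subsection{Removing the recent noise}

Fix $a\ge0$ and keep $R$ unchanged. Starting from $Q^{(0)}=0$, define
\[
Q^{(n+1)}=R_0\otimes R_0+\int_0^a2\theta(u)R_u\otimes R_u\,du+R[(Q^{(n)})^{p-1}].
\]
These kernels increase with $n$ and with $a$ in both orders, and they are bounded by $C$. Call their limit $Q_a$. With $\cT X=R[W(C)X]$, induction gives
\begin{equation}\label{eq:picard}
0\le Q_a-Q^{(n)}\le\cT^n\one,\qquad\cT^n\one(s,s')\le e^{2\sigma(s+s')}\frac{(\sigma^2ss')^n}{n!^2}.
\end{equation}
By causality, $Q_a(s,u)=C(s,u)$ when $\min(s,u)\le a$. The difference $Q_b-Q_a$ solves a linear Volterra equation. Letting $b\to a$ in it gives, at times after $a$,
\[
\partial_aQ_a=2\theta(a)P_a,\qquad P_a=R_a\otimes R_a+R[W(Q_a)P_a].
\]
The kernel $P_a$ is nonnegative, PSD, and supported on $[a,\infty)^2$. For $s\ge a$ define
\begin{gather*}
r_a=\sqrt{Q_a(s,s)},\qquad\rho_a=r_a^{p-2},\qquad e_a=\int_0^sR(s,u)Q_a(s,u)^{p-1}du,\\
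D_a=2\sigma-pe_a/r_a^p,\qquad\cE_a=r_a^pD_a .
\end{gather*}
Thus $D_a/p$ is the excess loss of the denoised path projected on the sphere, and $\cE_s(s)=p\,\eps(s)$.

\begin{lemma}\label{lem:depth}
We have $0\le\cE_a\le2\sigma$. If $\cT^n\one(\tau,\tau)\le1/2$, then $\eps(\tau)\gtrsim1/n$.
\end{lemma}

\begin{proof}
Let $q_j=Q^{(j)}(s,s)$ and $g=\sqrt W$. Apply \eqref{eq:CS} to each PSD kernel $(Q^{(j)})^{p-1}-(Q^{(j-1)})^{p-1}$. Since $g$ is increasing,
\[
e_a\le\sum_{j\ge1}\Big((q_{j+1}-q_j)\int_{q_{j-1}}^{q_j}g^2\Big)^{1/2}
\le\frac12\sum_{j\ge1}\Big(g(q_j)(q_{j+1}-q_j)+\int_{q_{j-1}}^{q_j}g\Big).
\]
We have $g(0)=0$ and $\int_0^{r_a^2}g=2\sigma r_a^p/p$. Therefore
\[
\cE_a\ge\frac p2\sum_{j\ge0}\int_{q_j}^{q_{j+1}}(g(q)-g(q_j))\,dq\ge0 .
\]
Take $a=s=\tau$. If $q_n\ge1/2$, the first $n$ intervals cover $[1/4,1/2]$, where $g'\gtrsim1$. Each contributes at least a constant times the square of its length within $[1/4,1/2]$. The sum is thus $\gtrsim1/n$.
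\end{proof}

We now drop the index $a$ when it is fixed. Let $\bn_s$ be unit vectors in a Hilbert space with $\bn_s\cdot\bn_u=Q(s,u)/(r(s)r(u))$. Define
\begin{gather*}
k(s,u)=[W(C)-W(Q)](s,u)\,R(s,u)\,\frac{r(u)}{r(s)}\ge0,\qquad y(s)=\frac{\sqrt{P(s,s)}}{r(s)},\\
V(s)=\frac12\int_a^sk(s,u)|\bn_s-\bn_u|^2du,\qquad U=\rho D+V\ge0,\\
\cD f(s)=f'(s)+\int_a^sk(s,u)(f(s)-f(u))\,du,\qquad\cM f(s)=\int_a^sf(v)\int_a^vk(s,u)\,du\,dv .
\end{gather*}
For absolutely continuous $f$, we have $\cD f=f'+\cM f'$. Because $k\ge0$, the operator $\cD$ obeys a comparison principle. If $f\ge0$ on $[a,v]$ and $\cD f\ge bf$ afterwards, for a bounded function $b$, then $f\ge0$ afterwards.

\begin{lemma}\label{lem:id}
For $s>a$:
\begin{enumerate}
\item[(i)] $-\rho\,\partial_sD=p\,\dot\bn\cdot(\dot\bn+\cM\dot\bn)$.
\item[(ii)] $\rho\,\partial_aD=-p\,\theta(a)X$, where $y(\cD y-Vy)\le X\le\rho Dy^2$.
\item[(iii)] $\partial_a\cE\ge p\sigma\theta(a)\rho\,R(s,a)^2$. In particular $\cE_a(s)$ is non-decreasing in $a$.
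\item[(iv)] For $J=W(Q)$, equation \eqref{eq:F} is equivalent to $\cD(f/r)=(U-\lambda\rho)f/r$, with $\lambda=\sigma(2-\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independently a standard normal variable $x_0$, a Brownian motion $B$, and a centered Gaussian process $\zeta$ with covariance $Q^{p-1}$. In $L^2$, set
\begin{align*}
\bm_s&=R(s,0)x_0+\int_0^aR(s,u)\sqrt{2\theta(u)}\,dB_u+\int_0^sR(s,u)\zeta_u\,du,\\
\mathbf f_s&=\zeta_s+\int_0^sW(Q(s,u))R(s,u)\bm_u\,du .
\end{align*}
Then $\bm$ has covariance $Q$, so we may take $\bn=\bm/r$. Also $\bm\cdot\zeta=e_a$ and $\mathbf f\cdot\bm=pe_a$. Differentiating the integral defining $e_a$ gives $\partial_se_a=\mathbf f\cdot\dot\bm$. By \eqref{eq:R},
\[
\dot\bm=\mathbf f-z\bm+r\int_a^sk(s,u)\bn_u\,du .
\]
The component along $\bn$ is
\begin{equation}\label{eq:radial}
\frac{\dot r}r+z=\rho(2\sigma-D)+\int_a^sk(s,u)\,du-V,
\end{equation}
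and substituting this in \eqref{eq:F} proves (iv). The scalar product with $\dot\bn$ gives $\mathbf f\cdot\dot\bn=r\,\dot\bn\cdot(\dot\bn+\cM\dot\bn)$. Since $\partial_s(e_a/r^p)=r^{1-p}\,\mathbf f\cdot\dot\bn$, we get (i).

Let $Y=\int[RW(Q)P](s,u)\,du$, so that $\partial_ae_a=2\theta(a)Y$. Direct differentiation gives the identity in (ii) with
\[
X=2Y/r^2-\rho(2\sigma-D)y^2,
\]
and it also gives $\partial_a\cE=2p\theta(a)(\sigma\rho P(s,s)-Y)$. By \eqref{eq:CS},
\[
Y^2\le\sigma^2\rho^2P(s,s)\big(P(s,s)-R(s,a)^2\big).
\]
Hence $Y\le\sigma\rho\,(P(s,s)-R(s,a)^2/2)$. This proves (iii) and the upper bound on $X$.

Finally, \eqref{eq:R} gives
\[
\frac12\frac d{ds}P(s,s)=-zP(s,s)+2Y+\int_a^s\big[(W(C)-W(Q))RP\big](s,u)\,du .
\]
Combined with \eqref{eq:radial}, this reads
\[
X=yy'+\int_a^sk(s,u)\Big(y(s)^2-\frac{P(s,u)}{r(s)r(u)}\Big)du-Vy^2 .
\]
The lower bound on $X$ follows from $P(s,u)\le r(s)r(u)y(s)y(u)$.
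\end{proof}

\paragraph{Proof of \eqref{eq:easy}}
By \eqref{eq:picard}, Lemma~\ref{lem:depth} applies with some $n\lesssim\la\tau$. For the second term, integrate Lemma~\ref{lem:id}(iii) over $a\in[(\tau-1)_+,\tau]$, using $\cE\ge0$. On this range $R(\tau,a)\gtrsim1$ and $r_a(\tau)\ge Q_a(\tau,a)=C(\tau,a)\gtrsim1$, by \eqref{eq:super}. \qed

\subsection{Estimates in one window}

Fix $M=25+4\sigma$. Call $[a,a+L]$ \emph{good} if
\[
L\ge1,\qquad\int_a^{a+L}\cE_a(s)\,ds\le M,\qquad\bt\log\la L\le2c_0,
\]
where $\bt$ is an upper bound for $\theta$ on the window. We write $\ell=s-a$.

\begin{lemma}\label{lem:window}
If $c_0$ is small enough, the following hold on every good window.
\begin{enumerate}
\item[(a)] We have $r^p\ge1/2$, $\int U\lesssim1$ and $R(s,u)\lesssim\la{s-u}^{-3/2}$. Moreover $(C-Q)(s,u)\lesssim\bt\la{s-u}^{-1/2}$ and $k(s,u)\le\kappa\la{s-u}^{-2}$, where $\kappa\lesssim\bt$ and $\delta:=\kappa\log\la L\le1/4$.
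\item[(b)] For every nonnegative measure $S$ on $[a,a+L]^2$,
\[
\sum_j\cA^jR[S](s,s')\lesssim\iint\la{s-u}^{-3/4}\la{s'-u'}^{-3/4}S(du,du').
\]
In particular $P(s,s)\lesssim\la\ell^{-3/2}$. Also,
\[
1-r(s)^2\lesssim\int_a^s\theta(u)\la{s-u}^{-3/2}du+\bt^2\log\la L .
\]
\item[(c)] For $\omega=\ell^{1/2}$ and for $\omega=\ell$,
\[
\int\omega^2|\dot\bn|^2\le\int\omega^2(-\partial_sD)\le\int\omega^2|\partial_sD|\lesssim\int\omega^2|\dot\bn|^2 .
\]
Moreover $D(a+L)\le2M/L$.
\item[(d)] For $0\le L'\le L$, $\ \int_{a+L'}^{a+L}|\partial_aD|\,ds\lesssim\bt\la{L'}^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a continuity argument. Let $A$ be a large constant, and suppose that up to some time in the window
\begin{equation}\label{eq:boot}
R(s,u)\le A\la{s-u}^{-3/2},\qquad(C-Q)(s,u)\le A\bt\la{s-u}^{-1/2}.
\end{equation}
We work up to that time, and display all dependence on $A$. The bound on $k$ holds with $\kappa\lesssim A^2\bt$. For $c_0$ small in terms of $A$, we have $r^p\ge1/2$, $\delta\le1/4$ and $\kappa\le1/2$. In particular $\rho\ge1/2$ and $\int D\le2M$.

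\emph{Friction.} The kernel of $\cM$ satisfies
\[
\int_a^vk(s,u)\,du\le\frac{\kappa\,(v-a)}{\la{s-v}\la{s-a}} .
\]
Let $\omega$ be a weight with $\omega(\ell)/\ell$ non-increasing. Young's inequality then gives, on any initial part of the window,
\begin{equation}\label{eq:young}
\|\omega\,\cM f\|_{L^q}\le\delta\,\|\omega f\|_{L^q},\qquad q=1,2 .
\end{equation}
With Lemma~\ref{lem:id}(i), this proves the inequalities between integrals in (c). Take $\omega^2=\ell$ and integrate by parts up to the endpoint $a+L'$:
\[
L'D(a+L')+\int\ell\,|\dot\bn|^2\le\int D\le2M .
\]
This gives the last claim of (c). Since $|\bn_s-\bn_u|^2\le(s-u)\int_u^s|\dot\bn|^2$, we also have
\[
V(s)\le\kappa\int_a^s\frac{(v-a)|\dot\bn_v|^2}{\la{s-v}}\,dv .
\]
So $\int V\le2M\delta$ and $\int U\le3M$.

\emph{Propagators.} Put $b=\lambda/8$. Let $\psi(s)=(1+b(s-v))^{-2}$ for $s\ge v$, and $\psi=0$ before $v$. For $v\le u\le s$ we have $\psi(u)/\psi(s)=(1+x)^2$, with $x=b(s-u)/(1+b(u-v))$. Now
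\[
\int_v^sk\,x\,du\le b\delta,\qquad\int_v^sk\,x^2\,du\le b\kappa,\qquad\psi'\ge-2b\psi .
\]
Hence $\cD\psi\ge-3b\psi\ge-\lambda\rho\psi$. As $U\ge0$, the function $\psi\exp\int_v^sU$ is a supersolution of the equation in Lemma~\ref{lem:id}(iv). Therefore
\[
F_\mu(s,v)\lesssim\big(1+\lambda(s-v)/8\big)^{-2},
\qquad\int(F_\mu+F_\mu^2)(s,v)\,d\semi\lesssim\la{s-v}^{-3/2}.
\]
Since $W(Q)\le\sigma^2\rho\otimes\rho$, we may apply \eqref{eq:semi}. It gives $R\lesssim\la{s-u}^{-3/2}$ and, by Cauchy--Schwarz in $\mu$, the first bound of (b). The bound on $P$ is the case $S=\delta_a\otimes\delta_a$.

\emph{Closing the argument.} We have
\[
C-Q=\int_a^\infty2\theta\,R_u\otimes R_u\,du+R[C^{p-1}-Q^{p-1}],
\]
and $C^{p-1}-Q^{p-1}\le\sigma^2(\rho\otimes\rho)(C-Q)+O((C-Q)^2)$. Apply (b), treating the quadratic term as a source. We use the elementary bounds
\begin{equation}\label{eq:conv}
\int_{\mathbb R}\frac{du}{\la u^{3/4}\la{x-u}^{3/4}}\lesssim\la x^{-1/2},\qquad
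\int_{-L}^L\frac{du}{\la u\la{x-u}^{1/2}}\lesssim\frac{\log\la L}{\la x^{1/2}} .
\end{equation}
The result is
\[
(C-Q)(s,s')\lesssim\int_a^{s\wedge s'}\frac{\theta(u)\,du}{\la{s-u}^{3/4}\la{s'-u}^{3/4}}+\frac{A^2\bt^2\log\la L}{\la{s-s'}^{1/2}}
\lesssim\frac{(1+A^2c_0)\,\bt}{\la{s-s'}^{1/2}} .
\]
For $A$ large and then $c_0$ small, \eqref{eq:boot} thus holds with $A/2$ in place of $A$. By continuity it holds on the whole window. This proves (a)--(c).

\emph{Proof of (d).} Lemma~\ref{lem:id}(ii) gives $y'\le Uy+\cM|y'|$. For $1\le L'\le L$, let $Z=\int_a^{a+L'}\la\ell|y'|$. Write $|y'|=2(y')_+-y'$, integrate the last term by parts, and use \eqref{eq:young} and $y(a)=1$:
\[
Z\le2\int_a^{a+L'}\la\ell Uy+2\delta Z+1+\int_a^{a+L'}y .
\]
Since $y\lesssim\la\ell^{-3/4}$ and $\int U\lesssim1$, we get $Z\lesssim L'^{1/4}$. Lemma~\ref{lem:id}(ii) also gives $|X|\le y(|y'|+\cM|y'|+Uy)$. Hence $\int_a^{a+L'}\la\ell^{7/4}|X|\lesssim L'^{1/4}$. Summing over dyadic ranges of $\ell$ proves (d).
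\end{proof}

\subsection{Descent towards the threshold}

Fix $w\ge1$ and $a_*$. Suppose that $[a,a+2w]$ is good for all $a\ge a_*$, and that $\bt=\sup_{[a_*,\infty)}\theta\le c_0/\log(2+w)$. For $a\ge a_*$ define
\[
\Psi(a)=\frac3{8w^3}\int_0^{2w}\ell^2D_a(a+\ell)\,d\ell,\qquad
\Gamma_a=w^{-1/2}\int_0^{2w}\ell^2|\dot\bn_{a+\ell}|^2\,d\ell,
\]
where $\bn$ is the path attached to $Q_a$. Then $0\le\Psi\le3M/w$. Lemma~\ref{lem:window}(d) gives $\int\ell^2|\partial_aD|\lesssim\bt\sqrt w$. Together with Lemma~\ref{lem:window}(c), this yields
\begin{equation}\label{eq:lyap}
-\Psi'(a)\ge\tfrac38w^{-5/2}\big(\Gamma_a-O(\bt)\big).
\end{equation}
For $\ell\in[w,2w]$ and $\ell'\in[0,2w]$, we have $\ell'^2|D(a+\ell')-D(a+\ell)|\le4\int_a^{a+2w}(s-a)^2|\partial_sD|\,ds$. Averaging over $\ell'$ gives
\begin{equation}\label{eq:flat}
|D_a(a+\ell)-\Psi(a)|\lesssim w^{-3/2}\Gamma_a,\qquad w\le\ell\le2w .
\end{equation}
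The next lemma says that the path cannot rest above the threshold.

\begin{lemma}\label{lem:move}
There are constants $B,c_1>0$ with the following property for small $c_0$. Let $m=\lceil B\log(2+w)\rceil$ and $a_j=a+jw$, with $a\ge a_*$. If $\Psi(a_j)\ge1/w$ for $0\le j<m$, then $\sum_{j<m}\Gamma_{a_j}\ge c_1$.
\end{lemma}

\begin{proof}
We choose $B$ large, then $c_1$ small, then $c_0$ so small that $m\bt\le c_1$. Suppose that the sum is less than $c_1$. On $I_j=[a_{j+1},a_{j+2})$ we use the quantities attached to $Q_{a_j}$, which defines $r$ and $\rho$ on $[a_1,a_{m+1})$. By \eqref{eq:flat}, $D_{a_j}\ge1/(2w)$ on $I_j$.

\emph{A short curve.} The increments $Q_{a_{j+1}}-Q_{a_j}$ are PSD. So there are vectors with $\bm^i_s\cdot\bm^j_u=Q_{a_{\min(i,j)}}(s,u)$. Put $\bn_s=\bm^j_s/r_{a_j}(s)$ on $I_j$. This piece of curve has length at most $w^{-1/4}\Gamma_{a_j}^{1/2}$. At $s=a_{j+2}$, the squared jump is
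\[
2\Big(1-\frac{r_{a_j}(s)}{r_{a_{j+1}}(s)}\Big)\lesssim\int_{a_j}^{a_{j+1}}\theta(b)P_b(s,s)\,db\lesssim\bt\,w^{-1/2}.
\]
The total length $\Lambda$, jumps included, therefore satisfies
\[
\Lambda^2\lesssim m(c_1+m\bt)w^{-1/2}\lesssim c_1mw^{-1/2}.
\]
In particular $\Lambda\le1$ for small $c_1$.

\emph{Shallow pairings.} Apply \eqref{eq:pair} with $J(s,u)=W(Q_{a_j}(s,u))$ for $s\in I_j$ and $u<s$. Let $\Lambda(u,s)$ be the length of the curve between $u$ and $s$. Monotonicity of $Q_a$ in $a$ gives
\[
J(s,u)\ge\sigma^2\rho(s)\rho(u)(\bn_s\cdot\bn_u)^{p-2}\ge\sigma^2\rho(s)\rho(u)\,e^{-p\Lambda\,\Lambda(u,s)} .
\]
Keep only the pairings in which at most $H=\lceil2\pi\sqrt{\sigma w}\rceil$ arcs cover any gap. For these, the lengths $\Lambda(u,s)$ of the arcs sum to at most $H\Lambda$.

Such pairings of $n$ points correspond to closed walks of length $n$ from $0$ on the path graph $\{0,\dots,H\}$. They are counted by the $n$th moment of its spectral measure at $0$. That measure has an atom of mass $\frac2{H+2}\sin^2\frac\pi{H+2}$ at $\mu=2\cos\frac\pi{H+2}$. All the $F_\mu$ are positive, so we may keep this atom only. For small $c_1$ we have $pH\Lambda^2\le m/32$, and thus
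\begin{equation}\label{eq:shallow}
R(a_{m+1},a_1)\gtrsim w^{-3/2}e^{-m/32}F_\mu(a_{m+1},a_1),\qquad\lambda=\sigma(2-\mu)\le\frac1{4w}.
\end{equation}

\emph{Growth.} Let $f=F_\mu(\cdot,a_1)$. On $I_j$ it satisfies Lemma~\ref{lem:id}(iv) for $Q_{a_j}$, with $U-\lambda\rho\ge\gamma:=1/(8w)$. Put $\psi(s)=e^{\gamma(s-a_1)/2}$. Then $\cD\psi\le(1+\delta)\gamma\psi/2\le\gamma\psi$.

On $I_0$, we must account for $f=0$ before $a_1$. The function equal to zero before $a_1$ and to
\[
\psi(s)\exp\Big(-\int_{a_1}^s\int_{a_0}^{a_1}k(s',u)\,du\,ds'\Big)\ge e^{-\delta}\psi(s)
\]
afterwards is a subsolution, by the same computation. So $f\ge e^{-\delta}r_{a_0}\psi$ on $I_0$.

For $j\ge1$, suppose that $f\ge c\psi$ on $I_{j-1}=[a_j,a_{j+1})$. Then $f/r_{a_j}\ge c\psi$ there, and the comparison principle extends this to $I_j$. Each step loses only a factor $\inf r_{a_j}\ge1-O(\bt)$. Since $m\bt$ is small, $f(a_{m+1})\gtrsim e^{m/16}$.

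By \eqref{eq:shallow}, $R(a_{m+1},a_1)\gtrsim w^{-3/2}(2+w)^{B/32}$. For large $B$ this contradicts \eqref{eq:Rbd}.
\end{proof}

From now on, assume that $\theta(s)\le c_0/\log(2+s)$ for $s\ge s_0$.

\begin{lemma}\label{lem:good}
There is $C_1\ge1$, independent of $c_0$, such that for $w=1,2,4,\dots$ the window $[a,a+2w]$ is good whenever
\[
a\ge a(w):=s_0+C_1w^{3/2}\log(2+w).
\]
\end{lemma}

\begin{proof}
The temperature condition holds because $a(w)\ge s_0+w$. The case $w=1$ follows from $\cE\le2\sigma$. Assume the claim for $w$, and take $a_*=a(w)$.

Suppose that $\Psi\ge1/w$ on $[a,a+mw]$. Averaging Lemma~\ref{lem:move} over starting points in $[a,a+w]$ gives $\int_a^{a+mw}\Gamma\ge c_1w$. By \eqref{eq:lyap}, for small $c_0$, $\Psi$ then drops by at least $c_1w^{-3/2}/4$ across this interval. On any interval of length at most $mw$, it rises by at most $O(m\bt w^{-3/2})\le1/w$.

Since $\Psi\le3M/w$, it reaches $1/w$ within time $O(w^{3/2}\log(2+w))$ and stays below $2/w$ from then on. For all later $a$,
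\[
\int_{a+w}^{a+2w}D_a\le6 .
\]
After a further time $w$, Lemma~\ref{lem:window}(d) gives
\[
\int_a^{a+w}D_a\le\int_a^{a+w}D_{a-w}+O\Big(\bt\int_{a-w}^a\la{a-b}^{-3/2}db\Big)\le7 .
\]
On $[a+jw,a+(j+1)w]$ with $j=1,2,3$, Lemma~\ref{lem:id}(iii) gives $\cE_a\le D_{a+(j-1)w}$. Hence $\int_a^{a+4w}\cE_a\le7+18\le M$. For large $C_1$, the time used is less than $a(2w)-a(w)$.
\end{proof}

\paragraph{Proof of \eqref{eq:upper}}
Take a dyadic $w\in[L/2,L]$ and put $a=\tau-L$. For small $c_0$ and large $\tau$ we have $a\ge a(w)$, so $[a,\tau]$ is good. Since $e\ge e_a$,
\[
p\,\eps(\tau)\le\cE_a(\tau)+2\sigma\big(1-r_a(\tau)^p\big).
\]
Apply Lemma~\ref{lem:window}(b) and (c) with $\bt=\sup_{[a,\tau]}\theta$. \qed

\subsection{The lower bound}

We prove \eqref{eq:lower}. Lemma~\ref{lem:good} keeps the dynamics close to marginal stability. We show that this limits the number of iterates $Q^{(n)}$ that matter, and then apply Lemma~\ref{lem:depth}.

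Let $w_*\asymp(\tau/\log\tau)^{2/3}$ be the largest dyadic $w$ with $a(w)\le\tau$. For a large constant $B'$, put
\[
\xi=\frac1{B'\sqrt{w_*}\log\tau},\qquad X=\sum_{n\ge0}e^{\xi n}\cT^n\one .
\]
By \eqref{eq:picard}, the series converges. The kernel $X$ is nonnegative and PSD, and $X=\one+e^\xi\cT X$.

\paragraph{One window}
Consider a good window $[a,a+w]$ with $w\le w_*$. Split $R=R^<+R^>$ according to whether the second argument is before or after $a$. For kernels on the window, put $\cT_aZ=R^>[W(C)Z]$. By Lemma~\ref{lem:window}(a), $\cT_a\le\cA+\cB$, where $\cB Z=R^>[O(\bt)\la{u-u'}^{-1/2}Z]$. Lemma~\ref{lem:window}(a), (b) and \eqref{eq:conv} give
\begin{equation}\label{eq:B}
\cB\one\lesssim\bt,\qquad\sum_j\cA^j\cB\one\lesssim\bt\log\la w .
\end{equation}

The function $\psi=\exp(\ell/w+\int_a^sU)$ is increasing and of order one. It satisfies $(\cD+\lambda\rho-U)\psi\ge(\lambda+1/w)\rho\psi$. By Lemma~\ref{lem:id}(iv) and comparison,
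\[
\int_a^sF_\mu(s,u)(\rho r\psi)(u)\,du\le\frac{(r\psi)(s)}{\lambda+1/w}.
\]
For $0<x\le1$ we have $\int(2+x-\mu)^{-1}d\semi\le1-\sqrt x/2$. So \eqref{eq:semi} gives
\[
\sigma\int_a^sR(s,u)(\rho r\psi)(u)\,du\le\Big(1-\frac1{2\sqrt{\sigma w}}\Big)(r\psi)(s).
\]
Testing $\cA$ on $r\psi\otimes r\psi$ yields $\cA^j\one\lesssim e^{-j/\sqrt{\sigma w}}$. In particular $\sum_je^{2\xi j}\cA^j\one\lesssim\sqrt w$.

Use \eqref{eq:B} for $j\le1/\xi$ and this exponential decay for $j>1/\xi$. For large $B'$ and small $c_0$,
\[
\sum_je^{2\xi(j+1)}\cA^j\cB\one\le O\big(\bt\log\la w\big)+O\Big(\bt\sqrt w\,\tau^{-B'/(2\sqrt\sigma)}\Big)\le\frac12 .
\]
Expanding $(\cA+\cB)^n$ according to the number of factors $\cB$, we conclude that
\begin{equation}\label{eq:ladder}
\sum_ne^{2\xi n}\cT_a^n\one\lesssim\sqrt w .
\end{equation}

\paragraph{Chaining the windows}
For PSD $Z$, we have $R[Z]\preceq(1+\xi)R^>[Z]+(1+1/\xi)R^<[Z]$. Thus, on the window,
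\[
X\preceq S+e^{2\xi}\cT_aX,\qquad S=\one+e^\xi(1+1/\xi)R^<[W(C)X].
\]
Let $X^*(s)=\sup_{[0,s]^2}X$, which is attained on the diagonal. By \eqref{eq:Rbd}, $0\le S\lesssim\xi^{-1}a^2X^*(a)$. The map $\cT_a$ preserves both orders. Iterate the inequality, note that the remainder vanishes by \eqref{eq:picard}, and apply \eqref{eq:ladder} on the diagonal. For $a\le\tau$ and large $\tau$, this gives
\[
X^*(a+w)\le\tau^4X^*(a).
\]

By Lemma~\ref{lem:good}, each interval $[a(w),a(2w)]$ is covered by $O(\sqrt w\log(2+w))$ good windows of length $w$. So $O(\sqrt{w_*}\log\tau)$ windows cover $[a(1),\tau]$. Moreover $X^*(a(1))$ is bounded in terms of $p$ and $s_0$, by \eqref{eq:picard}. For $\tau\ge\tau_0(p,s_0)$, therefore,
\[
\cT^n\one(\tau,\tau)\le e^{-\xi n}X^*(\tau)\le\exp\big(O(\sqrt{w_*}\log^2\tau)-\xi n\big).
\]
This is at most $1/2$ for some $n\lesssim w_*\log^3\tau\asymp\tau^{2/3}(\log\tau)^{7/3}$. Lemma~\ref{lem:depth} gives \eqref{eq:lower}. \qed

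\end{document}
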